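# What the geodesic ball sensitivity index detects: identification, stability and a threshold at dimension three

Claude

*Autonomous unpublished manuscript*

## Abstract

The ball sensitivity index of Fraiman, Gamboa and Moreno measures the influence of an input on a manifold-valued output. It uses the geodesic balls whose diameter joins two independent outputs. We determine what may be concluded when this index is zero or small. On every Riemannian manifold and for every output law, however singular, the index equals 0 exactly under independence and 1 exactly under functional dependence. For bounded outputs satisfying a mild anti-concentration condition, a power of the index bounds the Wasserstein sensitivity index. Without such a condition, a small index implies a small influence if and only if the manifold has dimension at most two. From dimension three on, an input may move the probability of a well separated region from 1/3 to 2/3 while its index is arbitrarily small.

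## 1 Introduction

A computer code with uncertain inputs is often simplified by freezing the inputs that have little influence on the output. Global sensitivity analysis provides the indices on which this decision rests. Sobol indices [1] only see the conditional mean. The Cramér–von Mises index [2] and the optimal transport indices [3, 4] compare the whole conditional law with the unconditional one.

For an output on a Riemannian manifold, Fraiman, Gamboa and Moreno [5] replaced the half-lines of [2] by the geodesic balls of diameter $\overline{pq}$, where $p$ and $q$ are independent copies of the output. Their index is intrinsic, has no tuning parameter, and is estimated at the parametric rate in any dimension [5, 6]. It is meant to capture the whole distribution, which raises two questions. Is an input with index zero independent of the output? Does an input with a small index have a small influence?

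The first question is addressed in [5] through Christensen's theorem [7] on the determination of measures by balls. The argument assumes that the boundaries of all closed sets are null. No probability measure satisfies this, since each one charges a closed nowhere dense set. There is also a more substantial obstacle. The index only involves balls with both ends of a diameter in the support of the output. When the law is singular, as it is for a smooth code with fewer inputs than output dimensions, these balls may form a thin family with centres off the support.

Results on determination by all balls ([7, 8], see [9] for a recent account) therefore do not apply. Neither do the results on balls centred at one observation and passing through another. Those balls underlie the ball divergence [10], the metric distribution function [11], and a variant of the index considered in [6]. For that variant, Chen, He and Chen [12] characterize the values 0 and 1 under a Besicovitch-type condition. We know of no answer to the second question for either index.

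We answer both questions. The answer to the first is always yes (Theorem 1). The answer to the second is yes, with a Hölder modulus, when two independent outputs are not too likely to be extremely close (Theorem 2). Over all laws, it is yes in dimensions one and two, and no on every manifold of higher dimension (Theorem 3). This failure is specific to the balls of [5]: the centred variant satisfies a Hölder inequality for all laws in every dimension (Theorem 4).

Section 2 collects the geometric tools. Section 3 states the results and their consequence for Pick-Freeze estimation. Section 4 describes the counterexample, and Section 5 concludes. The proofs are in the Appendix.

## 2 Basic concepts

Let $\mathcal M$ be a smooth, connected, complete Riemannian manifold without boundary, of dimension $k\ge1$. We write $d$ for its distance and $B(x,r)$ for its closed balls. The letter $K$ denotes a compact subset, which may be $\mathcal M$ itself when $\mathcal M$ is compact. Constants $c,C>0$ may change from line to line. They may depend on $\mathcal M$ and $K$, but not on the model.

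We use two standard packing bounds. For $r\le1$, an $r$-separated subset of $K$ has at most $Cr^{-k}$ points. For every $r$ and every $\Lambda\ge1$, at most $C\Lambda^k$ points of such a set lie in a ball of radius $\Lambda r$.

### 2.1 Geodesic balls with diameter $\overline{pq}$

Fix a Borel choice $m(p,q)$ of the midpoint of a minimizing geodesic from $p$ to $q$. Our results hold for any choice. Set
$$B_{pq}=B\big(m(p,q),d(p,q)/2\big),\qquad F(x,p,q)=d(x,m(p,q))^2-d(p,q)^2/4 .$$
Then $x\in B_{pq}$ if and only if $F(x,p,q)\le0$. Also $B_{pp}=\{p\}$ and $B_{pq}\subset B(p,d(p,q))$. In Euclidean space $F=\langle p-x,q-x\rangle$.

**Property 1.** *For every $\varepsilon>0$ there is $R\in(0,1/4)$ such that the following holds in normal coordinates of radius $R$ at any point within distance 1 of $K$. The distance $d$ is within a factor $1+\varepsilon$ of the Euclidean one, $F$ is smooth and symmetric in $(p,q)$, and*
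$$|F(x,p,q)-F(x,p',q)-\langle p-p',q-x\rangle|\le\varepsilon|p-p'|\,|q-x|, \tag{2.1}$$
$$|F(x,p,q)-\langle p-x,q-x\rangle|\le\varepsilon|p-x|\,|q-x|, \tag{2.2}$$
$$\big|F(x,0,q)-|x|^2+\langle x,q\rangle\big|\le\varepsilon|x|^2, \tag{2.3}$$
$$|F(x,p,q)+\langle x-p,q\rangle|\le C(|x|+|p|)\,|x-p|. \tag{2.4}$$

From now on $R$ corresponds to $\varepsilon=1/100$, and a *chart* is a normal chart as above. A *chain* is a sequence of distinct points $y_1,y_2,\dots$ of a chart such that all vectors $y_j-y_i$, $i<j$, make an angle less than $1/100$ with one unit vector $v$. By (2.2), $y_j\in B_{y_iy_l}$ whenever $i\le j\le l$.

**Property 2.** *There are $L$ and $c_k>0$, depending only on $k$, such that:*

*(a) every set of $n$ points in a chart contains a chain of at least $n^{1/L}$ points;*

*(b) every probability measure $\lambda$ carried by a chart satisfies $\iint\lambda(B_{pq})\,d\lambda(p)\,d\lambda(q)\ge c_k$.*

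Part (a) is the classical Erdős–Szekeres argument. See [13] for large angles in finite sets.

## 3 Identification and stability of the index

### 3.1 The index and two benchmarks

Let $Z=f(X)\in\mathcal M$, where $f$ is measurable and $X$ is a vector of independent real inputs. Let $X_\nu$ be a group of inputs. Write $\mu$ for the law of $Z$, $\mu^\nu$ for its conditional law given $X_\nu$, and $\sigma^\nu=\mu^\nu-\mu$. With $e(p,q)=\mathbb E[\sigma^\nu(B_{pq})^2]$, the index of [5] is $B_2^\nu=S_2^\nu/D_2$, where
$$S_2^\nu=\iint e(p,q)\,d\mu(p)\,d\mu(q),\qquad D_2=\iint\mu(B_{pq})\big(1-\mu(B_{pq})\big)\,d\mu(p)\,d\mu(q).$$
Since $S_2^\nu\le B_2^\nu/4$, every upper bound in terms of $S_2^\nu$ is also one in terms of $B_2^\nu$.

We compare the index with two direct measures of influence:
$$W^\nu=\mathbb E\,W_1(\mu^\nu,\mu),\qquad \Delta^\nu=\sup_{\phi\in\Phi}\mathbb E\,|\sigma^\nu(\phi)|.$$
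The first is the unnormalized Wasserstein index [3, 4]. In the second, $\Phi$ is the set of functions $\phi:\mathcal M\to[0,1]$ that, for some $r>0$, are $1/r$-Lipschitz and vanish outside a ball of radius $r$. So $\Delta^\nu$ measures how much the input can move the probability of a ball with a soft edge. Like $B_2^\nu$, it does not depend on the unit of length.

If $Z\in K$, a Lipschitz partition of unity at scale $r\le1$ gives $W^\nu\le Cr+Cr^{-k}\Delta^\nu$. Hence
$$W^\nu\le C(\Delta^\nu)^{1/(k+1)}. \tag{3.1}$$

### 3.2 The extreme values

**Theorem 1 (Identification).** *Let $\mu$ be any Borel probability measure on $\mathcal M$ and let $h\in L^1(\mu)$. If $\int_{B_{pq}}h\,d\mu=0$ for $\mu\otimes\mu$-almost every $(p,q)$, then $h=0$.*

*Consequently, for every output that is not almost surely constant:*

- *$D_2>0$;*
- *$B_2^\nu=0$ if and only if $Z$ and $X_\nu$ are independent;*
- *$B_2^\nu=1$ if and only if $Z$ is almost surely a function of $X_\nu$.*

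### 3.3 Small values: a Hölder inequality

Let $Z'$ be an independent copy of $Z$, and put $\omega(r)=P(0<d(Z,Z')\le r)$.

**Theorem 2 (Hölder stability).** *For every $a\in(0,1)$ there are $\alpha,C>0$ such that, for every $K$-valued output and every $r\in(0,1)$,*
$$W^\nu\le C\Big(r^\alpha+r^{-2k-1}\sqrt{S_2^\nu}+r^{-a}\sqrt{\omega(r)}\Big). \tag{3.2}$$
*In particular, for every $s\in(0,1]$ there are $\beta,C>0$ such that, if $\omega(r)\le\Lambda r^s$ for all $r$, then*
$$W^\nu\le C\big(1+\sqrt\Lambda\big)\,(S_2^\nu)^\beta. \tag{3.3}$$

The condition on $\omega$ holds, for instance, as soon as some Lipschitz real function of $Z$ has a bounded density. It requires no density for $Z$ itself and no regularity of its support.

**Remark.** If $\mu$ has a bounded density, spherical shells of width $\rho$ have mass $O(\rho)$. Approximating indicators by Lipschitz functions gives $|\sigma^\nu(B_{pq})|\le O(\rho)+W_1(\mu^\nu,\mu)/\rho$, and so $S_2^\nu=O(W^\nu)$. In that case each of $S_2^\nu$ and $W^\nu$ is bounded by a power of the other.

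### 3.4 Small values for arbitrary laws

**Theorem 3 (Dimension threshold).** *Let $K$ have non-empty interior.*

*(i) Suppose $k\le2$. For every $\varepsilon>0$ there is $\delta>0$ such that, for every $K$-valued output,*
$$S_2^\nu\le\delta\quad\Longrightarrow\quad\Delta^\nu\le\varepsilon\ \text{ and }\ W^\nu\le\varepsilon .$$

*(ii) Suppose $k\ge3$. For every large $n$ there is a model with continuous $f$, whose output lies in $K$ and has a density, such that for $\nu=\{1\}$*
$$B_2^\nu\le Cn^{-2},\qquad \Delta^\nu\ge\tfrac17,\qquad W^\nu\ge\tfrac1{14}\,\mathbb E\,d(Z,Z').$$
*If $K$ contains a flat open set, one may also require $W^\nu\ge c$.*

Thus a threshold on the index is safe for all outputs on the circle or the two-sphere. No threshold is safe for all outputs in a cube of $\mathbb R^3$, in the rotation group $SO(3)$, or in the positive definite $2\times2$ matrices.

Let $\tilde S_2^\nu$ be defined like $S_2^\nu$, with the centred ball $B(p,d(p,q))$ in place of $B_{pq}$. This is the numerator of the variant studied in [6, 12].

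**Theorem 4 (Centred balls).** *In every dimension there are $\beta,C>0$ such that $W^\nu\le C(\tilde S_2^\nu)^\beta$ for every $K$-valued output.*

### 3.5 Estimation

Let $(Z_i,Z_i^\nu)$, $1\le i\le N$, be independent Pick-Freeze pairs. The two outputs of a pair share $X_\nu$, and their other inputs are independent. Following [6], we estimate $S_2^\nu$ by a $U$-statistic $\hat S$ of order four. We take the kernel
$$\tfrac12\big(\mathbf 1_B(Z_3)-\mathbf 1_B(Z_4)\big)\big(\mathbf 1_B(Z_3^\nu)-\mathbf 1_B(Z_4^\nu)\big),\qquad B=B_{Z_1Z_2}.$$
It has mean $S_2^\nu$ and values in $[-1/2,1/2]$. By Hoeffding's inequality [14], $|\hat S-S_2^\nu|\le t_N$ with probability at least $1-\gamma$, where $t_N^2=\log(2/\gamma)/(2\lfloor N/4\rfloor)$. Together with (3.3), this gives the following.

**Corollary (Certified screening).** *Suppose $Z\in K$ and $\omega(r)\le\Lambda r^s$. With probability at least $1-\gamma$,*
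$$W^\nu\le C\big(1+\sqrt\Lambda\big)(\hat S+t_N)^\beta .$$
*The test that rejects independence when $\hat S>t_N$ has level at most $\gamma$. Its power is at least $1-\gamma$ against every such model with $W^\nu>C(1+\sqrt\Lambda)(2t_N)^\beta$.*

## 4 An example in dimension three

Use coordinates $(x_0,x_1,x_2)$ in $\mathbb R^3$. Let $t_1$ be a sufficiently small absolute constant, and let $t_{j+1}=t_j^{10}$. For $1\le j\le2n$, *level* $j$ consists of the three points
$$a_j=(\theta_jt_j^2,\ t_j,\ 0),\qquad b_j=(t_j,\ t_j,\ 0),\qquad c_j=(t_j^2/2,\ 0,\ t_j),$$
with the following conventions.

- For $j\le n$, take $\theta_j=2$ and give $a_j,b_j,c_j$ the signs $+,-,+$.
- For $j>n$, take $\theta_j=1/2$, use the signs $-,+,-$, and apply the reflection $x_0\mapsto1-x_0$.

This produces two small clusters, near $0$ and near $(1,0,0)$. There are $3n$ points of each sign. The signs add up to $n$ in the first cluster and to $-n$ in the second.

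**Property 3.** *Let $p,q$ be points of the configuration, and let $j$ be a level containing neither. Then $\langle p-x,q-x\rangle\ne0$ at the three points $x$ of level $j$. The trace of $B_{pq}$ on that level is $\emptyset$, $\{a_j,b_j\}$ or $\{b_j,c_j\}$.*

So the signs cancel on every level except those of $p$ and $q$, and their sum over any $B_{pq}$ is at most 4 in absolute value.

Let $X_1$ be a fair sign and, given $X_1$, let $Z$ be uniform on the points of that sign. The first cluster has conditional probability $2/3$ or $1/3$, and $X_1$ can even be read off from $Z$. Yet $X_1$ moves the probability of each ball used by the index by at most $2/(3n)$.

## 5 Conclusions and future work

1. The index of [5] characterizes independence and functional dependence with no assumption on the law.
2. Under a mild anti-concentration condition, it yields a finite-sample upper bound on the Wasserstein index.
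3. It controls influence uniformly over all laws exactly in dimensions one and two. Centred balls control the Wasserstein index in all dimensions.
4. Our exponents are not optimized, and the proof of Theorem 3(i) gives no explicit modulus. We do not know whether that modulus is polynomial.
5. On a curved manifold the example shrinks as $n$ grows. We have not determined for which curved metrics the unnormalized $W^\nu$ can stay bounded below.

## Appendix

### (A) Proof of Properties 1 and 2

Near the diagonal, the midpoint and the squared distance are smooth. So $F$ is smooth, with bounds that are uniform in the centre of the chart. Its Taylor polynomial of order two at the origin is the Euclidean expression $\langle p-x,q-x\rangle$. Hence $\partial_p\partial_qF=I+O(R)$ and $\partial_x^2F=2I+O(R)$.

The function $F$ vanishes when $x=p$ or $x=q$. Integrating $\partial_p\partial_qF$ over $[p',p]\times[x,q]$ gives (2.1), and the choice $p'=x$ gives (2.2).

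In normal coordinates $m(0,q)=q/2$, so $\nabla_xF(0,0,q)=-q$. Taylor's formula in $x$ gives (2.3). Finally $\nabla_xF(y,p,q)=-q+O(|y|+|p|)$, and integration over $[p,x]$ gives (2.4).

For Property 2, cover the unit sphere by $L$ open caps of angular radius $1/100$. Each cap spans a convex cone, which defines a strict partial order. Label each point by the lengths of the longest chains ending at it in the $L$ orders. Any two points are comparable in some order, so their labels differ. This proves (a).

Among $2^L+1$ independent points of law $\lambda$, either two coincide or three form a chain. In both cases one of them lies in the ball spanned by two others. A union bound gives (b) with $c_k=(2^L+1)^{-3}$. ∎

### (B) Proof of Theorem 1

Suppose, after a change of sign, that $h>0$ on a set of positive measure in some chart. Write $U_r$ for the Euclidean ball of radius $r$ about $x$. By the Lebesgue–Besicovitch theorem [15, Chapter 2], for $\mu$-almost every $x$,
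$$\int_{U_r}|h-h(x)|\,d\mu=o(\mu(U_r)),\qquad \liminf_{r\to0}r^{-k}\mu(U_r)>0 .$$
Fix such an $x$ with $h(x)>0$. The second property forces $\mu(U_{4r})\le5^k\mu(U_r)$ along a sequence $r\to0$.

For $p,q\in U_r$ we have $B_{pq}\subset U_{4r}$. Average the identity $\int_{B_{pq}}h\,d\mu=0$ over $p,q\in U_r$ and use Property 2(b). Along that sequence,
$$0\ge c_kh(x)\mu(U_r)-\int_{U_{4r}}|h-h(x)|\,d\mu=\big(c_kh(x)-o(1)\big)\mu(U_r),$$
a contradiction.

It follows that a closed subspace of $L^2(\mu)$ containing almost every $\mathbf 1_{B_{pq}}$ is the whole space. We apply this three times.

- If $D_2=0$, the constants form such a subspace, so $Z$ is constant.
- If $S_2^\nu=0$, so do the functions $\psi$ with $\mathbb E[\psi(Z)|X_\nu]=\mathbb E\psi(Z)$. This gives independence.
- If $S_2^\nu=D_2$, so do the functions with $\psi(Z)=\mathbb E[\psi(Z)|X_\nu]$. This gives functional dependence.

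The converses are immediate. ∎

### (C) Proof of Theorem 2

We approximate Lipschitz functions by combinations of the $\mathbf 1_{B_{pq}}$ with controlled coefficients. Fix an integer $b\ge2$ and constants $\kappa\in(0,1]$, $C_0\ge1$, and put $r_j=b^{-j}$. A *$j$-bump at $x\in K$* is a function $\psi:K\to[0,1]$ that vanishes outside $B(x,C_0r_j)$ and satisfies
$$\psi(x)\ge1/2,\qquad|\psi(y)-\psi(y')|\le C_0\big(d(y,y')/r_j\big)^\kappa .$$

The first lemma subtracts bumps greedily, an idea used by Uchiyama [16]. Its multiplicative form allows bumps to be missing at most scales.

**Lemma 1.** *There are $\varepsilon_1,c_1>0$, depending only on $K,b,\kappa,C_0$, with the following property. Let $P_0,\dots,P_N\subset K$ be finite sets, with a $j$-bump $\psi_{j,x}$ at each $x\in P_j$. Let $V_j$ be a maximal $\varepsilon_1r_j$-separated subset of $P_j$. For every 1-Lipschitz $\phi:K\to[1,2]$ there are $a_{j,x}\in[0,2]$ such that, for all $y\in K$,*
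$$0\le\phi(y)-\sum_j\sum_{x\in V_j}a_{j,x}\psi_{j,x}(y)\le2\exp\big(-c_1\#\{j:d(y,P_j)\le\varepsilon_1r_j\}\big).$$

*Proof.* Choose $\varepsilon_1$ with $C_0(2\varepsilon_1)^\kappa\le1/4$. For a small $\theta\in(0,1)$, set $u_0=\phi$ and
$$u_{j+1}=u_j-\theta\sum_{x\in V_j}u_j(x)\psi_{j,x}=u_j(1-\theta w_j),\qquad w_j=\sum_{x\in V_j}\frac{u_j(x)}{u_j}\,\psi_{j,x}.$$
We show by induction that $u_j>0$ and
$$|\log u_j(y)-\log u_j(y')|\le\big(d(y,y')/r_j\big)^\kappa .$$
This holds for $j=0$. Assume it for $j$.

The balls $B(x,(C_0+2)r_j)$, $x\in V_j$, have bounded overlap. On each of them, $u_j(x)/u_j$ is bounded and Hölder at scale $r_j$. Hence
$$0\le w_j\le C_1,\qquad|w_j(y)-w_j(y')|\le C_1\big(d(y,y')/r_j\big)^\kappa,$$
with $C_1$ independent of $j$ and $\theta$. (For $d(y,y')\ge r_j$, the second bound follows from the first.) Fix $\theta$ with $\theta C_1\le1/2$ and $1+2\theta C_1\le b^\kappa$. Then $u_{j+1}>0$, and $\log u_{j+1}$ has Hölder constant at most $(1+2\theta C_1)r_j^{-\kappa}\le r_{j+1}^{-\kappa}$. This closes the induction.

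If $d(y,P_j)\le\varepsilon_1r_j$, some $x\in V_j$ is within $2\varepsilon_1r_j$ of $y$. Then $\psi_{j,x}(y)\ge1/4$ and $u_j(x)/u_j(y)\ge1/3$, so $w_j(y)\ge1/12$. The lemma follows with $c_1=\theta/12$. ∎

The second lemma finds bumps among averages of the balls $B_{pq}$. Its proof uses the standard uniformization of a tree (see [17]) and Pliss's selection of good times [18].

**Lemma 2.** *Given $a\in(0,1)$, one can choose $b,\kappa,C_0$ and $c_2,C>0$ so that the following holds for large $N$. Let $r=r_N$ and let $P\subset K$ be $r$-separated. Call an index $j\le(1-c_2)N$ good for $x\in P$ if some $j$-bump at $x$ is uniformly within $C_0r^{c_2}$ of a convex combination of indicators of balls $B_{pq}\subset B(x,C_0r_j)$, with $p\ne q$ in $P$. Then all but $Cr^{-a}$ points of $P$ have at least $c_2N$ good indices.*

*Proof.* It suffices to find one such point in any subset of $P$ with more than $Cr^{-a}$ points.

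**Step 1** [A tree]. Cover $K$ by finitely many balls of radius $R/10$ centred in $K$. Put $\delta=a/L$. If $C$ is large, Property 2(a) gives a chain of at least $2r^{-\delta}$ points of the subset, inside one of these balls. Let $v$ be its direction.

The projections of these points on $v$ are $r/2$-separated and lie in an interval of length 1, which we subdivide $b$-adically. Keep at least $b^{\delta N}$ points lying in distinct intervals of generation $N$. The occupied intervals form a tree.

For $j=N-1,\dots,0$ in turn, split the nodes of generation $j$ into those with at least three children and those with at most two. Keep the class that carries more points. Let $J$ be the set of generations at which the first class is kept. Counting the remaining points gives $2^{-N}b^{\delta N}\le2^Nb^{|J|}$. We choose $b$ with $b^{\delta/2}\ge4$, so that $|J|\ge\delta N/2$.

Let $J'$ be the set of $j\in J$ such that
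$$|J\cap[j,i)|\ge\delta(i-j)/4\qquad\text{for all } j<i\le N .$$
Scanning from the left, we cover $J\setminus J'$ by disjoint intervals in which $J$ has density less than $\delta/4$. Hence $|J'|\ge\delta N/4$. At least $\delta N/8$ elements of $J'$ are at most $(1-\delta/8)N$.

Define $x$ by descending the tree, choosing at each generation in $J$ a child that is neither the first nor the last. Put
$$\kappa=\frac{\delta\log3}{4\log b},\qquad c_2=\frac{\kappa\delta}8 .$$
We show that every $j\in J'$ with $j\le(1-\delta/8)N$ is good for $x$.

**Step 2** [An average of balls]. Consider the node of generation $j$ containing $x$. Give mass 1 to its first child and split mass equally down the tree. This defines a probability measure $\lambda_-$ on the chain. Define $\lambda_+$ likewise from the last child. A node of generation $i>j$ has mass at most $3^{1-|J\cap[j,i)|}\le3(r_i/r_j)^\kappa$. Therefore
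$$\lambda_\pm(A)\le C(\rho^\kappa+r^{c_2})\qquad\text{if }\operatorname{diam}A\le\rho r_j. \tag{C.1}$$

For $p$ and $q$ in the respective supports, $r_j/b\le|p-q|\le2r_j$ and $x\in B_{pq}\subset B(x,3r_j)$. So the function
$$\psi^*=\iint\mathbf 1_{B_{pq}}\,d\lambda_-(p)\,d\lambda_+(q)$$
equals 1 at $x$ and vanishes outside $B(x,3r_j)$.

**Step 3** [Regularity]. Let $d(y,y')=\rho r_j$ with $\rho\le1/(2b)$. If $B_{pq}$ contains exactly one of $y,y'$, then $|F(y,p,q)|\le C\rho r_j^2$ and $|y-p|,|y-q|\le2|p-q|$.

Consider such pairs with $|q-y|\ge|p-y|$; the other case is symmetric. Then $\langle q-p,q-y\rangle\ge|q-p|^2/2\ge|q-p||q-y|/4$. Hence
$$|q-y|\ge r_j/(2b),\qquad\langle v,q-y\rangle\ge|q-y|/5 .$$
These two conditions do not involve $p$. For $q$ satisfying them, and for any $p,p'$ in the chain, (2.1) gives
$$|F(y,p,q)-F(y,p',q)|\ge|p-p'|\,|q-y|/6 .$$
So for each $q$, the relevant points $p$ form a set of diameter at most $C\rho r_j$. By (C.1),
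$$|\psi^*(y)-\psi^*(y')|\le C_0(\rho^\kappa+r^{c_2}).$$
If $C_0\ge3$ is large enough, this also holds for $\rho>1/(2b)$.

Finally put $\psi(y)=\inf_z\{\psi^*(z)+C_0(d(y,z)/r_j)^\kappa\}$. Then $\psi\ge0$ and $\psi^*-C_0r^{c_2}\le\psi\le\psi^*$. For large $N$, $\psi$ is a $j$-bump at $x$. ∎

*Proof of the theorem.* Since $\omega$ is monotone and $W^\nu\le\operatorname{diam}K$, it suffices to prove (3.2) for $r=r_N$ with $N$ large, and with $\omega(4r)$ in place of $\omega(r)$.

Draw $n=\lceil r^{-k-1}\rceil$ independent points $z_i$ from $\mu$. Partition $K$ into at most $Cr^{-k}$ cells of diameter at most $r$. The expected mass of the empty cells is at most $Cr^{-k}/n$. By Markov's inequality we may fix a realization such that
$$\mu\{y:\min_id(y,z_i)>r\}\le Cr,\qquad\sum_{i\ne j}e(z_i,z_j)\le3n^2S_2^\nu. \tag{C.2}$$
Let $P$ be a maximal $r$-separated subset of the $z_i$. Let $P^*$ be its set of at most $Cr^{-a}$ exceptional points from Lemma 2. Let $K'$ be the set of points of $K$ farther than $2r$ from $P\setminus P^*$.

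Apply Lemma 1, taking for $P_j$ the points for which $j$ is good. For large $N$ we have $2r\le\varepsilon_1r_j$ at every good index. So the error outside $K'$ is at most $2\exp(-c_1c_2N)$. Now replace each bump by its convex combination. By bounded overlap this costs at most $CNr^{c_2}$.

Thus there is $\alpha\in(0,1)$ such that every 1-Lipschitz $\phi:K\to[1,2]$ satisfies
$$\Big|\phi-\sum_{p\ne q\in P}c_{pq}\mathbf 1_{B_{pq}}\Big|\le Cr^\alpha+2\,\mathbf 1_{K'},\qquad\sum|c_{pq}|\le2\sum_j|V_j|\le Cr^{-k}.$$
The sets $P$ and $K'$ do not depend on $\phi$. Kantorovich duality gives
$$W^\nu\le Cr^\alpha+Cr^{-k}\,\mathbb E\max_{p\ne q\in P}|\sigma^\nu(B_{pq})|+C\,\mathbb E|\sigma^\nu|(K').$$
By (C.2), the middle term is at most $Cr^{-2k-1}\sqrt{S_2^\nu}$.

For the last term, note that $\mathbb E|\sigma^\nu|\le2\mu$. Up to a set of mass $Cr$, the set $K'$ is covered by the balls $U=B(x,2r)$, $x\in P^*$. Let $z$ be a point of largest mass in $U$. Then
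$$\mu(U\setminus\{z\})^2\le\mu(U)\,\mu(U\setminus\{z\})\le P(Z,Z'\in U,\ Z\ne Z')\le\omega(4r).$$
Since $B_{zz}=\{z\}$, we also have $\mu\{z\}^2e(z,z)\le S_2^\nu$. Hence
$$\big(\mathbb E|\sigma^\nu\{z\}|\big)^2\le2\mu\{z\}\sqrt{e(z,z)}\le2\sqrt{S_2^\nu}.$$
It follows that
$$\mathbb E|\sigma^\nu|(K')\le Cr+Cr^{-a}\big(\sqrt{\omega(4r)}+(S_2^\nu)^{1/4}\big).$$
As $r^{-a}(S_2^\nu)^{1/4}\le r+r^{-2a-1}\sqrt{S_2^\nu}$, this proves (3.2). For (3.3), take $a=s/4$ and optimize in $r$. ∎

### (D) Proof of Theorem 4

For fixed $p$, put $u(s)=\mathbb E|\sigma^\nu(B(p,s))|$ and $H(s)=\mu(B(p,s))$. Then $u\le2H$ and $|u(s)-u(s')|\le2|H(s)-H(s')|$. The points $q\in B(p,s)$ with $H(d(p,q))\ge H(s)-u(s)/4$ have mass at least $u(s)/4$, and they satisfy $u(d(p,q))\ge u(s)/2$. As in the classical comparison of the Kolmogorov and Cramér–von Mises distances, we get
$$\sup_su(s)^3\le16\,\tilde e(p),\qquad\tilde e(p)=\int\mathbb E\big[\sigma^\nu(B(p,d(p,q)))^2\big]\,d\mu(q).$$

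Take $b=2$, $\kappa=C_0=1$ and $r=r_N$. Choose $z_1,\dots,z_n$ as in (C.2), with the second condition replaced by $\sum_i\tilde e(z_i)\le3n\tilde S_2^\nu$. For every $j$, the function $(1-d(z_i,\cdot)/r_j)_+$ is a $j$-bump, and it is an average of indicators of balls centred at $z_i$. Lemma 1 with all $P_j=\{z_1,\dots,z_n\}$ yields, for some $\alpha>0$,
$$W^\nu\le Cr^\alpha+CNn\,(n\tilde S_2^\nu)^{1/3}.$$
Optimizing in $N$ completes the proof. ∎

### (E) Proof of Property 3 and Theorem 3(ii)

Fix a level $j$ and write $t=t_j$. If $j>n$, reflect the whole configuration, so that level $j$ is near the origin. All points then have non-negative coordinates, and $x_0<1$.

Call a point *inner* if it lies in the same cluster as level $j$ and has a higher level. Inner points are $O(t^{10})$. Call the remaining points outside level $j$ *outer*. They satisfy $x_0\ge t^{1/5}/2$. Let $x$ be of level $j$, and write $F=\langle p-x,q-x\rangle$.

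If $p,q$ are both inner, then $F=|x|^2+O(t^{10})>0$. If both are outer, then $F\ge p_0q_0-O(t)>0$.

If $p$ is inner and $q$ is outer, then $F=|x|^2-\langle x,q\rangle+O(t^{10})$. This is negative at $b_j$. At $a_j$ and $c_j$, the ratio $F/t^2$ equals, up to $O(t^2)$,
$$1-\theta_jq_0-q_1/t\qquad\text{and}\qquad1-q_0/2-q_2/t$$
respectively. There are two cases.

- The level of $q$ is less than $j$. Then $\theta_jq_0\le1/2$, one of $q_1,q_2$ vanishes, and the other is at least $t^{1/10}$. So one expression is at least $1/2$ and the other is large and negative.
- The level of $q$ exceeds $j$. Then $j\le n$, $\theta_j=2$ and $q=(1,0,0)+O(t^{10})$. The two expressions are close to $-1$ and $1/2$.

This proves Property 3.

Now let $k\ge3$. Scale the configuration by $\lambda$ and place it in a three-dimensional subspace of a chart at an interior point $o$ of $K$. Property 3 consists of finitely many strict inequalities. By (2.2), with $\varepsilon$ small enough, they remain true on $\mathcal M$ when $\lambda$ is small. In a flat open set, $\lambda$ may be chosen independently of $n$. By continuity, the inequalities also survive when each point is spread uniformly over a sufficiently small coordinate cube.

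Let $X_1$ be the sign, let $X_2$ be uniform on $\{1,\dots,3n\}$ and select a point of that sign, and let $k$ further uniform inputs give the position in the cube. By Tietze's theorem the resulting map extends to a continuous $f$.

Only the levels of $p$ and $q$ contribute to $\sigma^\nu(B_{pq})$. Hence $|\sigma^\nu(B_{pq})|\le4/(6n)$, and $S_2^\nu\le n^{-2}$.

With probability bounded below, $p$ and $q$ lie in the first cluster and their levels differ by at least $n/3$. Then $B_{pq}$ contains two cubes of each intermediate level and misses the second cluster. So $\mu(B_{pq})\in[1/10,1/2]$ for large $n$, and $D_2\ge c$.

Finally, $\phi=(1-2d(o,\cdot)/\lambda)_+$ belongs to $\Phi$, and $|\sigma^\nu(\phi)|\ge1/6-O(t_1)\ge1/7$. Thus $\Delta^\nu\ge1/7$ and $W^\nu\ge\lambda/14$, while $\mathbb E\,d(Z,Z')\le\lambda$. ∎

### (F) Proof of Theorem 3(i)

By (3.1) it suffices to treat $\Delta^\nu$. We deduce the result from a statement on finite sets.

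**Lemma 3.** *Let $k\le2$. Let $\sigma_n$ be finitely supported signed measures on $K$, of total variation 1, such that $\max_{p,q\in\operatorname{supp}\sigma_n}|\sigma_n(B_{pq})|\to0$. Then $\sigma_n(\phi_n)\to0$ for all $\phi_n\in\Phi$.*

Suppose that a sequence of models has $S_2^\nu\to0$ and $\mathbb E|\sigma^\nu(\phi_n)|\ge\varepsilon$. In the $n$-th model, let $\xi$ be half of the centred version of $\operatorname{sign}\sigma^\nu(\phi_n)$. Then
$$|\xi|\le1,\qquad\mathbb E[\xi\phi_n(Z)]\ge\varepsilon/2,\qquad\big|\mathbb E[\xi\mathbf 1_{B_{pq}}(Z)]\big|^2\le e(p,q).$$
Take $N_n\to\infty$ with $N_n^2S_2^\nu\to0$. From independent copies of $(\xi,Z)$, form $\sigma_n=N_n^{-1}\sum_{i\le N_n}\xi_i\delta_{Z_i}$.

By Markov's inequality, $\max_{i\ne j}e(Z_i,Z_j)\to0$ in probability. Hoeffding's inequality, applied conditionally on $Z_i,Z_j$, and a union bound then give $\max_{i\ne j}|\sigma_n(B_{Z_iZ_j})|\to0$ in probability. This covers $p=q$ for repeated points, and any other point has mass at most $1/N_n$. Also $\sigma_n(\phi_n)\ge\varepsilon/4$ with probability tending to 1. After normalization, suitable realizations contradict Lemma 3.

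The proof of the lemma splits a limit object into two parts. On the first, a Vitali covering works (Steps 1 and 2). The second consists of mass spread over infinitely many scales around countably many centres, as in Section 4. Planar geometry shows that it carries no net charge (Steps 3 to 5).

**Setting.** We take a non-principal ultraproduct along a subsequence on which $|\sigma_n(\phi_n)|$ stays away from 0. Let $\Omega$ be the ultraproduct of the supports. Points are sequences of points, distances are hyperreal, and *internal* sets are ultraproducts of sets. We write $s\ll s'$ or $s=o(s')$ when $s/s'$ is infinitesimal.

By Loeb's theorem [19], the limit of $|\sigma_n|$ on internal sets extends to a complete, countably additive probability measure, which we now call $\mu$. Every measurable set is approximated from inside by internal sets. The $\sigma_n$ likewise give a signed measure $\sigma$ with $|\sigma|=\mu$. Then
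$$\sigma(B_{pq})=0\qquad\text{for all }p,q\in\Omega,$$
and single points have infinitesimal mass. Let $\phi$ be the limit of the $\phi_n$. We must show that $\int\phi\,d\sigma=0$.

Below, $\eta$ and $\eta'$ are ordinary rationals in $(0,1)$. Let $\rho_\eta(x)$ be the least radius for which the ball about $x$ has mass at least $\eta$, computed in each finite set. The function $\rho_\eta$ is positive and 1-Lipschitz. Put
$$U_\eta=\{x:\rho_{\eta'}(x)\le\rho_\eta(x)/2\text{ for some }\eta'\},\qquad\Omega_0=\bigcap_\eta U_\eta .$$
For $x\in\Omega_0$, the ratio $\rho_{\eta'}(x)/\rho_\eta(x)$ falls below any positive real number as $\eta'\to0$. A *neighbourhood* of $x$ is a set containing $V_\eta(x)=\Omega\cap B(x,\rho_\eta(x))$ for some $\eta$.

Fix a point $z$ of the ultrapower of $\mathcal M$. The set $\{x:\rho_\eta(x)>2d(x,z)\}$ lies in $B(x^*,2d(x^*,z))$, where $x^*$ is its point farthest from $z$. So it has measure at most $\eta$. Therefore
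$$\rho_\eta(x)/d(x,z)\to0\quad\text{as }\eta\to0,\quad\text{for almost every }x\in\Omega_0. \tag{F.1}$$
Take for $z$ the centre of the ball supporting $\phi$. It follows that the oscillation of $\phi$ on $V_\eta(x)$ tends to 0 for almost every $x\in\Omega_0$.

**Step 1** [A partition of $\Omega_0$]. A *circle* $\Gamma$ is the boundary of a ball $B_{pq}$ with $p,q\in\Omega$ and $d(p,q)\le R/10$. If it has centre $z$ and radius $R_\Gamma$, put
$$\delta_\Gamma(x)=|d(x,z)-R_\Gamma|,\qquad T_\Gamma=\{x\in\Omega_0:\delta_\Gamma(x)\le\rho_\eta(x)\text{ for all }\eta\}.$$
On $T_\Gamma$ we have in fact $\delta_\Gamma\ll\rho_\eta$.

Call a measurable set $E\subset\Omega_0$ *regular* if, for each $\varepsilon>0$, some measurable set $U$ with $\mu(U\setminus E)<\varepsilon$ is a neighbourhood of every point of $E$. By continuity of the measure, countable intersections of regular sets are regular.

The sets $\Omega_0$, $T_\Gamma$ and $\Omega_0\setminus T_\Gamma$ are regular. To see this, let $x\in\Omega_0$ and choose $\eta'$ with $\rho_{\eta'}(x)\le\rho_\eta(x)/5$. Every $y\in V_{\eta'}(x)$ satisfies
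$$\rho_{\eta'}(y)\le2\rho_{\eta'}(x)\le\rho_\eta(y)/2 .$$
So $U_\eta$ is a neighbourhood of $x$. If $x\in T_\Gamma$, so is $U_\eta\cap\{\delta_\Gamma\le\rho_\eta\}$, because $\delta_\Gamma(y)\le2\rho_{\eta'}(x)$. These sets decrease to $\Omega_0$ and $T_\Gamma$ as $\eta\to0$. If $x\notin T_\Gamma$, then $\rho_\eta(x)<\delta_\Gamma(x)/3$ for small $\eta$, and $V_\eta(x)$ misses $T_\Gamma$.

Choose circles $\Gamma_1,\Gamma_2,\dots$ so that $\mu(\bigcup_iT_{\Gamma_i})$ is maximal. This partitions $\Omega_0$ into the regular sets
$$E_0=\Omega_0\setminus\bigcup_iT_{\Gamma_i},\qquad E_i=T_{\Gamma_i}\setminus\bigcup_{l<i}T_{\Gamma_l}.$$
Each part $E$ has the following property.

(∗) Almost every $x\in E$ has a neighbourhood $V$ such that $\mu(E\cap T_{\partial B_{pq}})=0$ for all $p,q\in E\cap V$.

For $E_0$ this follows from maximality. If $k=1$, a circle has at most two points, and every $T_\Gamma$ is null by (F.1). So let $k=2$ and $E\subset T_\Gamma$. By (F.1) at the centre of $\Gamma$, almost every $x\in E$ has a neighbourhood of diameter at most $R_\Gamma$. Let $p,q\in E$ lie in it, and put $\Gamma'=\partial B_{pq}$.

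Suppose that $y\in T_\Gamma\cap T_{\Gamma'}$ satisfies (F.1) for $z=p$ and for $z=q$. Then $\delta_\Gamma(y)$ and $\delta_{\Gamma'}(y)$ are infinitesimal compared with $d(y,p)$ and $d(y,q)$. Since $\rho_\eta$ is 1-Lipschitz, we also have $\delta_\Gamma(p)\ll d(y,p)$ and $\delta_\Gamma(q)\ll d(y,q)$.

Work in the chart at the centre of $\Gamma$, where $\Gamma$ is a Euclidean circle. Since $y$ is close to $\Gamma'$, (2.2) gives $|\cos\angle pyq|\le1/50$. Since $p,y,q$ are close to $\Gamma$, the law of sines gives $|p-q|=(2+o(1))R_\Gamma\sin\angle pyq$. This contradicts $d(p,q)\le R_\Gamma$, and (∗) follows.

**Step 2** [Covering $\Omega_0$]. Fix a part $E$, a number $\varepsilon>0$, and a set $U$ given by regularity. We cover almost all of $E$ by balls $B_{pq}$ whose traces on $\Omega$ are disjoint and contained in $U$, and on each of which $\phi$ oscillates by at most $\varepsilon$. Since $\sigma(B_{pq})=0$, this gives $|\int_E\phi\,d\sigma|\le2\varepsilon$.

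Suppose that finitely many balls have been chosen, each with $\mu(E\cap T_{\partial B_{pq}})=0$. Let $E'$ be the uncovered part of $E$. For almost every $x\in E'$ and all small $\eta$, we have $\rho_\eta(x)\le R/20$ and:

- $V_\eta(x)$ lies in $U$ and misses the chosen balls;
- $\phi$ oscillates by at most $\varepsilon$ on $V_\eta(x)$;
- $V_\eta(x)$ is a neighbourhood as in (∗).

Choose $\eta$ and then $\eta'$ so that these properties, and the inequality $\rho_{\eta'}\le\rho_\eta/100$, hold on a set $E''\subset E'$ of outer measure at least $\mu(E')/2$.

Take a maximal family of points $x_i\in E''$ for which the balls $B(x_i,\rho_\eta(x_i)/100)$ are disjoint. It has at most $1/\eta'$ members. Since $\rho_\eta$ is 1-Lipschitz, the balls $Q_i=B(x_i,\rho_\eta(x_i)/20)$ cover $E''$. For the same reason, and by packing, each $B(x_i,\rho_\eta(x_i)/2)$ meets at most $C$ of the others. So there is a subfamily in which these larger balls are disjoint and $\sum\mu(E'\cap Q_i)\ge c\,\mu(E')$.

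For each $Q_i$ in the subfamily with $\mu(E'\cap Q_i)>0$, apply Property 2(b) to an internal subset of $E'\cap Q_i$ with at least half its measure. We obtain $p,q\in E'\cap Q_i$ such that
$$\mu(E'\cap B_{pq})\ge c_k\,\mu(E'\cap Q_i)/2,\qquad B_{pq}\subset B(x_i,\rho_\eta(x_i)/2).$$
The new balls have all the required properties and cover a fixed fraction of $E'$. Iterating gives the covering. Hence $\int_{\Omega_0}\phi\,d\sigma=0$.

**Step 3** [The complement of $\Omega_0$]. For $o\in\Omega$, write $|x|=d(o,x)$. Put $x$ and $y$ in the same *scale class* about $o$ if $|x|\le C|y|$ and $|y|\le C|x|$ for some real $C$. At most countably many classes have positive measure. Let $Y_o$ be the complement of their union. Every class meets $Y_o$ in a null set. By (F.1), $Y_o\cap\Omega_0$ is null.

Countably many of the $Y_o$ cover almost all of $\Omega\setminus\Omega_0$. To prove this, select disjoint sets $V_\eta(o)$ greedily, in order of increasing radius. Their centres form a set $O_\eta$ of at most $1/\eta$ points, and $d(x,O_\eta)\le2\rho_\eta(x)$ for all $x$. If $x\notin U_\eta$, then $B(x,\rho_\eta(x)/2)$ is null. So $B(x,|x|/4)$ is null for some $o\in O_\eta$. By packing, the points with this last property in a shell $\{s\le|x|\le2s\}$ are covered by finitely many null balls. They therefore meet each scale class in a null set, and almost all of them lie in $Y_o$.

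Two identities hold up to null sets. First,
$$Y_o\setminus Y_{o'}=Y_o\cap\{|x|\le d(o,o')\}.$$
Indeed, the classes about $o$ and $o'$ coincide where $|x|\gg d(o,o')$, and the points with $|x|\ll d(o,o')$ lie in a single class about $o'$. Second, if $r$ is the radius attached to $\phi$, then $\phi=\phi(o)\mathbf 1_{\{|x|\le r\}}$ on $Y_o$. Indeed, $\phi(x)=\phi(o)$ when $|x|\ll r$, and the points of the support with $|x|\gg r$ lie in a single class.

It therefore remains to prove that $\sigma(Y_o\cap\{|x|\le s\})=0$ for all $o$ and $s$.

Fix $o$ and order $\Omega$ internally by non-decreasing $|x|$. Let $t(x)$ be the measure of the points preceding $x$. The map $t$ sends $\mu$ to Lebesgue measure on $[0,1]$. Each class of positive measure occupies an interval. Let $\Theta$ be the complement in $(0,1)$ of the closures of these intervals. Then $Y_o=t^{-1}(\Theta)$ up to a null set, and
$$t(x)<t(y)\ \text{ and }\ [t(x),t(y)]\cap\Theta\ne\emptyset\quad\Longrightarrow\quad|x|\ll|y|. \tag{F.2}$$
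In particular, if $t(q)\in\Theta$ and $|p|\le|q|$, then $|q|\ll1$ and $\Omega\cap B_{pq}\subset\{t\le t(q)\}$.

The function $G(u)=\sigma\{t\le u\}$ is Lipschitz, and it suffices to show that $G'=0$ almost everywhere on $\Theta$. This is automatic on $\{G=0\}$. So we work on $\Theta'=\Theta\cap\{G\ne0\}$, in the chart at $o$.

**Step 4** [The remaining mass lies on rays]. Let $A\subset t^{-1}(\Theta')$ have positive measure. Shrink it so that it is internal and, for some reals $u$ and $\gamma>0$,
$$|G(t(q))|\ge4\gamma,\qquad u<t(q)\le u+\gamma\qquad(q\in A).$$
Let $\Omega'$ be an internal initial segment of measure $u$. For $q\in A$ and $p\in\Omega'$, the set $\{t\le t(q)\}\setminus B_{pq}$ has $\sigma$-measure $G(t(q))$. Hence $\mu(\Omega'\setminus B_{pq})\ge3\gamma$.

Let $p$ range over the points of $\Omega'$ farthest from $q$, of total mass $\gamma$. Let $x$ range over the other points of $\Omega'\setminus B_{pq}$. Then $p\notin B_{xq}$, because $x$ is the only point of $B_{xq}$ at distance at least $d(x,q)$ from $q$. So for each $q\in A$, the pairs $(p,x)\in\Omega'\times\Omega'$ with
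$$F(x,p,q)>0\qquad\text{and}\qquad F(p,x,q)>0$$
have product mass at least $2\gamma^2$. By averaging, one pair $(p,x)$ satisfies both inequalities for a set of $q\in A$ of positive measure.

For these $q$, (2.4) gives $|\langle x-p,q\rangle|\le Cw|x-p|$, where $w=|x|+|p|\ll|q|$. If $k=1$ this is impossible, so $\Theta'$ is null and we are done. If $k=2$, it places $q$ within $Cw$ of a fixed line through $o$.

By exhaustion, $t^{-1}(\Theta')$ is, up to a null set, a countable disjoint union of internal subsets $A_i$, with unit vectors $v_i$ and widths $w_i$ such that
$$\big|q-|q|v_i\big|\le w_i\ll|q|\qquad(q\in A_i).$$

**Step 5** [Rays carry no net charge]. Let $g_i$ and $h_i$ be the densities of the images under $t$ of $\mu|_{A_i}$ and $\sigma|_{A_i}$. Almost everywhere on $\Theta'$,
$$|h_i|\le g_i,\qquad\sum_ig_i=1,\qquad\sum_ih_i=G'.$$
We consider only points $u\in\Theta'$ where these relations hold and which are Lebesgue points of all $g_i$ and $h_i$. If $g_i(u)>0$, then $t(A_i)$ accumulates at $u$ from both sides.

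Put $c_{ij}=\langle v_i,v_j\rangle$. Say that $i\sim j$ at $u$ if $c_{ij}\ge|y|/|y'|$ whenever $t(y)<u<t(y')$. The set of such $u$ is closed.

Fix $\varepsilon>0$. For each $u$, choose measurably a finite set $I$ of indices with $g_i(u)>0$ and $\sum_{i\in I}g_i(u)>1-\varepsilon$. There are countably many possibilities for $I$ together with the relation $\sim$ on $I$. So all but countably many $u$ are limits of points $u'>u$ with the same data. Fix such a $u$.

By (2.1) and (2.3), for $|x|\ll|q|\ll1$ and $|p|\le|q|$,
$$F(x,p,q)=|x|^2-\langle x,q\rangle+\langle p,q\rangle+o\big(|x|^2+|p||q|\big). \tag{F.3}$$

Suppose first that $c_{ij}\le-1/2$ for some $i,j\in I$. Take $p\in A_i$ and $q\in A_j$ with $t(p)<u<t(q)$. By (F.2) and (F.3), $B_{pq}$ contains $\{t<t(p)\}$. Hence $|G(u)|\le t(q)-t(p)$, which can be made arbitrarily small. This contradicts $G(u)\ne0$. So all angles between the $v_i$, $i\in I$, are less than $120^\circ$. These vectors therefore lie in an arc shorter than $120^\circ$, with endpoints $v_a$ and $v_b$, say.

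Next fix $i\in I$ and a point $u'$ as above, close to $u$. Take $p,q\in A_i$ with $t(p)$ slightly below $u$ and $t(q)$ slightly above $u'$. By (F.3), $B_{pq}$ misses $\{t<t(p)\}$. Each $A_j$, $j\in I$, has a point preceding $p$, so $w_j\ll|p|$. For $x\in A_j$ with $u<t(x)<u'$, (F.3) becomes
$$\frac{F(x,p,q)}{|x||q|}=(1+o(1))\Big(\frac{|x|}{|q|}+\frac{|p|}{|x|}\Big)-c_{ij}.$$

- If $i\sim j$, choose $y,y'$ with $t(p)<t(y)<u$ and $u'<t(y')<t(q)$. The relation at $u$ gives $c_{ij}\ge|y|/|x|\gg|p|/|x|$. The relation at $u'$ gives $c_{ij}\ge|x|/|y'|\gg|x|/|q|$. So $x\in B_{pq}$.
- If $i\not\sim j$, there are $y,y'$, independent of $u'$, with $t(y)<u<t(y')$ and $c_{ij}<|y|/|y'|$. Since $u'$ is close to $u$, we may assume $t(q)<t(y')$. Then $|x|/|q|\gg|y|/|y'|$, so $x\notin B_{pq}$.

Use $\sigma(B_{pq})=0$, and let $t(p)\uparrow u$ and $t(q)\downarrow u'$. We obtain
$$\Big|\int_u^{u'}\sum_{j\in I,\,j\sim i}h_j\Big|\le\int_u^{u'}\Big(1-\sum_{j\in I}g_j\Big).$$
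Dividing by $u'-u$ and letting $u'\downarrow u$ gives
$$\Big|\sum_{j\in I,\,j\sim i}h_j(u)\Big|\le\varepsilon\qquad(i\in I). \tag{F.4}$$

The relation $\sim$ is preserved when the angle decreases, and by (F.2) it holds for angles up to $60^\circ$. So every $j\in I$ is related to $a$ or to $b$. If some $j$ is related to both, it is related to all of $I$, and we apply (F.4) to $j$. Otherwise the indices related to $a$ and those related to $b$ partition $I$, and we apply (F.4) to $a$ and to $b$.

In both cases $|\sum_{j\in I}h_j(u)|\le2\varepsilon$, so $|G'(u)|\le3\varepsilon$. As $\varepsilon$ is arbitrary, $G'=0$ almost everywhere on $\Theta'$. This proves Lemma 3 and the theorem. ∎
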